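# The Price of Not Knowing the Transition Corruption in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2023) give a black-box reduction that converts an algorithm with $\tilde O(\sqrt T+C^P)$ regret for known transition corruption $C^P$ into one that needs no such knowledge. The reduction adds $\tilde O(\sqrt T)$ regret of its own, which erases logarithmic guarantees. We show that this overhead is necessary, even with five states, two actions and an oblivious adversary. We then determine how much of a gap-dependent bound $\min\{\sqrt T,\,U+\sqrt{UC^L}\}+C^P$ can be retained by a reduction that works for every class of MDPs. With overhead $R$, both $T$ and $U$ are inflated by the factor $1+C^P/R$. A new reduction attains this trade-off under adversarial losses, and we construct a class on which no algorithm improves it by more than logarithmic factors. In particular, the optimal multiplicative price of not knowing $C^P$ is $\tilde\Theta(T^{1/5})$.

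## 1 Introduction

When the transitions of an episodic Markov decision process (MDP) change adversarially, no-regret learning takes exponentially many episodes (Tian et al., 2021). Jin et al. (2023) therefore measure the total distance $C^P$ between the transitions and one fixed transition function. They obtain $\tilde O(\sqrt T+C^P)$ regret under arbitrary losses, first for known $C^P$ and then, through a black-box reduction, for unknown $C^P$.

The situation below $\sqrt T$ is less clear. For known $C^P$, they also prove a bound $\tilde O(U+\sqrt{UC^L}+C^P)$, where $U$ is a gap-dependent coefficient and $C^L$ measures loss corruption. Their reduction cannot preserve this bound, because it spends $\sqrt T$ regret on choosing among copies of the algorithm. One might blame the particular reduction, since in multi-armed bandits logarithmic regret is compatible with unknown additive corruption (Gupta et al., 2019; Zimmert and Seldin, 2021). We thus ask: *can a reduction remove the knowledge of $C^P$ with less than $\sqrt T$ overhead, and if not, what does a smaller overhead cost?*

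Our answers are as follows.

1. In Section 3, we show that the overhead is necessary in the unrestricted model of Jin et al. On a five-state MDP, an algorithm that knows $C^P$ has $\tilde O(\sqrt T+C^P)$ regret always and $O(\log T+C^P)$ regret on a family of easy environments. Without this knowledge, any bound $R+\kappa C^P$ on that family, with $\kappa\ge1$, has $\kappa R=\Omega(\sqrt T)$.

2. In Section 4, we turn to gap-dependent bounds. We construct a class of MDPs where knowing $C^P$ gives regret $\tilde O(\min\{\sqrt T,1/\Delta\}+C^P)$, with $\Delta$ the minimum gap. Yet any algorithm with regret $R$ on one uncorrupted instance of constant gap suffers
$$\Omega\Big(\min\Big\{\sqrt{TC^P/R},\ \frac{C^P}{R\Delta}\Big\}\Big)$$
on another instance.

3. In Section 5, we match this lower bound for every $R$ with a new reduction that allows adversarial losses. At $R\approx\sqrt T$ it recovers the guarantee of Jin et al. At $R\approx T^{1/5}$ it preserves the whole gap-dependent bound up to a factor $\tilde O(T^{1/5})$, which is optimal.

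Both lower bounds are information-theoretic and place no restriction on how a base algorithm is used. The second concerns a structured class with many states and actions. It does not exclude a method tailored to tabular MDPs whose gap-dependent bound is polynomial in their size.

**Related Work.** Against an adversary who sees the learner's action, an unknown corruption level is known to be costly (Bogunovic et al., 2021). For oblivious adversaries, the closest separation we know of is due to Castiglioni and Stradi (2026). They show that in pricing, regret $O(C)+o(\log^2T)$ with probability $1-1/T$ is impossible when the corruption $C$ is unknown. Our separations are polynomial in $T$ and hold in expectation.

Pacchiano et al. (2020) prove a $\tilde\Omega(\sqrt T)$ lower bound for selecting between given base algorithms, one of which has logarithmic regret. Their learner must follow those algorithms, whereas ours is unrestricted. Our indistinguishability arguments follow the pattern of Pareto lower bounds such as Lattimore's (2015). What is new is the design of instances that are easy for *every* known corruption level.

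Running copies of an algorithm at geometrically decreasing rates is due to Lykouris et al. (2018, 2021), whose bounds multiply the corruption by the gap-dependent term. We show that this product is unavoidable in general. Wei et al. (2022) combine subsampling with a doubling guess in stochastic environments. They also obtain additive bounds in terms of the policy gap, but, like Dann et al. (2023), they do so by running the base algorithm on a modified problem with one policy removed. The reduction of Jin et al. builds on Corral (Agarwal et al., 2017) and needs no such access. Neither does ours.

## 2 Preliminaries

We use the model of Jin et al. (2023). The state space $S$ has layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, the action set is $A$, and there are $T\ge36$ episodes. Transitions $P_t$ and losses $\ell_t$ are fixed in advance. In episode $t$, the learner executes a Markov policy $\pi_t$ and observes its trajectory and the losses along it. To include stochastic losses, we allow each observed loss to be an independent $[0,1]$-valued sample with mean $\ell_t(s,a)$, whose law is part of $\ell_t$.

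Let $\ell_t(\pi)$ be the expected total loss of $\pi$ under $(P_t,\ell_t)$. We set $\mathrm{Reg}_T(\pi)=\mathbb E\sum_t(\ell_t(\pi_t)-\ell_t(\pi))$ and $\mathrm{Reg}_T=\max_\pi\mathrm{Reg}_T(\pi)$. A deterministic policy attains the maximum.

**Problems and Corruption.** A *problem* consists of a known set $\mathcal P$ of transition functions and a known set $\mathcal L$ of loss functions. The *full problem* allows all of both. An *environment* consists of a reference $P\in\mathcal P$, losses $\ell_t\in\mathcal L$, and arbitrary transitions $P_t$. Its corruption is
$$C^P=\sum_tC_t^P,\qquad C_t^P=\sum_{k<L}\ \max_{(s,a)\in S_k\times A}\|P_t(\cdot|s,a)-P(\cdot|s,a)\|_1 .$$
Jin et al. take the reference to be the minimizer of this sum over all transition functions. The references in our lower bounds are such minimizers (Lemma D.3). Under any policy, the trajectory laws for $P_t$ and $P$ are within total variation distance $C_t^P/2$.

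**Gap Condition.** Let $q^{P,\pi}$ denote the occupancy measure. An environment has *gap* $\Delta\in(0,L]$ and *loss corruption* $C^L=\sum_tC_t^L$, with $C_t^L\ge0$, if some deterministic $\pi^\star$ satisfies
$$\langle q^{P,\pi}-q^{P,\pi^\star},\ell_t\rangle\ \ge\ \Delta\sum_{s\ne s_L}\sum_{a\ne\pi^\star(s)}q^{P,\pi}(s,a)-C_t^L\qquad\text{for all }t,\pi. \tag{1}$$
This is the condition of Jin et al. with a uniform gap, imposed on every sequence of policies. For deterministic $\pi$, let $d_t(\pi',\pi)$ be the probability that $\pi'$, run in $P_t$, takes an action different from $\pi$ at some visited state. The total variation bound turns (1) into
$$\ell_t(\pi)-\ell_t(\pi^\star)\ \ge\ \Delta\,d_t(\pi,\pi^\star)-C_t^L-2LC_t^P. \tag{2}$$

**Base Algorithms and Reductions.** A base algorithm receives an upper bound $\theta$ on the corruption.

**Definition 2.1.** Let $\beta_1\ge L^2$ and $\beta_2,\beta_3\ge L$. A base algorithm is *self-bounding* on a problem if, in every environment with at most $T$ episodes and $C^P\le\theta$, every deterministic $\pi$ and every stopping time $\tau$ satisfy
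$$\mathbb E\sum_{t\le\tau}\big(\ell_t(\pi_t)-\ell_t(\pi)\big)\ \le\ \sqrt{\beta_1\,\mathbb E\sum_{t\le\tau}d_t(\pi_t,\pi)}+\beta_2+\beta_3\theta. \tag{3}$$
It is *corruption-robust* if (3) holds with $d_t$ replaced by $1$. The decision to stop before an episode may depend on the policy announced for it.

The second notion is essentially that of Jin et al. (2023, Section 4). They provide a corruption-robust algorithm for the full problem, with $\beta_1,\beta_2,\beta_3$ polynomial in $L,|S|,|A|,\log T$. This is the only result of theirs that our proofs use.

Inequality (3) at $\tau=T$ is the form in which they analyze their gap-dependent algorithm. With $\theta=C^P$ and $U=\beta_1/\Delta$, inequality (2) and Lemma D.2 show that it implies
$$\mathrm{Reg}_T(\pi^\star)=O\big(\min\{\sqrt{\beta_1T},\ U+\sqrt{UC^L}\}+\beta_2+\beta_3C^P\big). \tag{4}$$

A *reduction* turns a base algorithm into an algorithm without the input $\theta$. It is *generic* if its guarantee holds for every problem and depends on the problem only through $L,\beta_1,\beta_2,\beta_3$. The reduction of Jin et al. is of this kind, since it only runs copies of the base algorithm on subsets of the episodes, with unaltered feedback.

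## 3 An $\Omega(\sqrt T)$ Overhead with Unknown $C^P$

We first work in the full problem with $L=2$, $S_1=\{u,v,y\}$ and $A=\{0,1\}$.

**Easy Environments.** For $\gamma\in[0,1/4]$, define the transition function $Q^\gamma$ as follows. From $s_0$, action $0$ reaches $u$ with probability $1/4$ and action $1$ reaches it with probability $3/4$. Both actions reach $y$ with probability $\gamma$, and the remaining mass goes to $v$.

The loss $\ell^x$ does not depend on the action. It equals $0$ at $s_0$, equals $1/2$ at $v$ and $y$, and is Bernoulli with mean $1/2-x$ at $u$. An environment is *easy* if, for some $|x|\le1/\sqrt T$, every $\ell_t$ equals $\ell^x$ and the reference is $Q^{\max\{-x,0\}}$.

**Why Knowing $C^P$ Matters.** Action $1$ is better by $x/2$, which is too small to detect reliably from the losses. However, $y$ acts as an alarm that rings at twice the rate at which action $1$ accumulates regret. A learner who knows $\theta$ can play action $1$ until it has heard more alarms than the adversary could forge. This costs $O(\theta+\log T)$. A learner who does not know $\theta$ and wants regret $R$ must give in after $O(R)$ alarms, so $O(R)$ forged alarms mislead it.

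**Theorem 3.1.** *(a) There is a corruption-robust algorithm for the full problem, with $\beta_1,\beta_2,\beta_3$ polylogarithmic in $T$, whose regret is at most $\ln T+2\theta+2$ in every easy environment with $C^P\le\theta$.*

*(b) Let $0<R\le\sqrt T/256$. Any algorithm with regret at most $R$ in all easy environments with $C^P=0$ has regret at least $\sqrt T/256$ in some easy environment with $C^P\le128R$.*

Hence a bound $R+\kappa C^P$ on the easy environments requires $(1+128\kappa)R\ge\sqrt T/256$. If a reduction preserves the guarantee in (a) up to polylogarithmic factors and an additive overhead, that overhead is $\tilde\Omega(\sqrt T)$. This holds even if the reduction inspects the base algorithm, feeds it modified losses, or loses factors depending on $|S|$ and $|A|$. The proof is in Appendix A.

## 4 Gap-Dependent Lower Bounds with Unknown $C^P$

The easy environments above have tiny gaps, so a generic reduction might still hope to preserve (4). We now rule this out.

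**A Problem with Advertised Actions.** Let $L=2$, $A=\{0,1,\dots,T\}$ and $S_1=\{g,b,y_1,\dots,y_T\}$. The only loss function is zero at $s_0$ and equals
$$\ell(s,a)=\tfrac12\mathbb I\{s\ne g\}+\tfrac12\mathbb I\{a\ne0\}\qquad\text{for }s\in S_1.$$
The set $\mathcal P$ contains the following transition functions, in which all unspecified mass goes to $b$.

- Under $P^0$, action $0$ reaches $g$ with probability $1/2$.
- Under $P^{i,\delta}$, action $0$ reaches $g$ with probability $1/2$, action $i$ reaches $g$ with probability $1/2+\delta$, and every action reaches $y_i$ with probability $i\delta^2$. The parameters satisfy $1\le i\le T$, $0<\delta\le1/4$ and $i\delta^2\le1/4$.

The gap is $1/4$ under $P^0$ and $\delta/2$ under $P^{i,\delta}$.

An action that beats the default thus advertises itself at rate $i\delta^2$. Knowing $\theta$, the learner can afford to try the actions $i\le\theta$ directly. For $i>\theta$, the adversary can hide the advertisement for only about $\theta/(i\delta^2)\le1/\delta^2$ episodes. These cost about $1/\delta$, which (4) allows. Without knowing $\theta$, a learner with regret $R$ under $P^0$ tries only $O(R)$ actions, however long the advertisement stays hidden.

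**Theorem 4.1.** *(a) This problem has a self-bounding base algorithm with $\beta_1,\beta_2,\beta_3=O(\log T)$.*

*(b) Let $1\le R\le T/9$, and suppose an algorithm has regret at most $R$ when every $P_t$ equals $P^0$. For all $1\le C\le T/6$ and $0<\Delta\le1/(12\sqrt R)$, there is an environment with $C^P\le C$, gap $\Delta$ and $C^L=0$ in which*
$$\mathrm{Reg}_T(\pi^\star)\ \ge\ \frac1{288}\min\Big\{\sqrt{\frac{TC}R},\ \frac C{R\Delta}\Big\}.$$

For larger $C$ or $\Delta$, the minimum is $O(C)$, which (4) already contains. The corruption in the proof does not change the value of any policy.

**Corollary 4.2.** *Consider any algorithm for this problem, and let $\kappa\ge1$.*

*(i) If its regret is always at most $\kappa(\sqrt T+C^P)$, then $1+\mathrm{Reg}_T=\Omega(\sqrt T/\kappa^2)$ in the uncorrupted environment $P^0$, whose gap is $1/4$.*

*(ii) If its regret is at most $\kappa(1/\Delta+C^P)$ whenever the gap is $\Delta$ and $C^L=0$, then $\kappa=\Omega(T^{1/5})$.*

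The proofs are in Appendix B.

## 5 Achieving the Optimal Trade-off with Unknown $C^P$

We start from the subsampling scheme of Lykouris et al. (2018) and Wei et al. (2022). It runs copies of the base algorithm with a common guess $\theta$ at rates $1/2,1/4,\dots$. The copy with rate about $\theta/C^P$ sees little corruption. When some copy clearly outperforms the mixture, the guess is doubled. Two issues arise in our setting.

**First Issue.** Comparing copies through their observed losses has noise of order $\sqrt T$, even when they all play almost the same policy.

**Solution: Duels with Shadow Actions.** We execute one copy and sample what a second copy would have done along the same trajectory. If the two agree throughout, the episode is left out of the comparison. The estimate remains unbiased, and its variance is controlled by the deviation probabilities in (3). This is the variance reduction familiar from disagreement-based active learning (Balcan et al., 2006).

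**Second Issue.** With adversarial losses, a copy can outperform the mixture even when the guess is correct, a difficulty also discussed by Pacchiano et al. (2022). The guess may then grow far beyond $C^P$.

**Solution: Bets that Pay for the Next Guess.** In half of the episodes, we shift probability toward each copy in proportion to its lead. By the time a lead triggers a doubling, these bets have earned enough to pay for the doubled guess. The rule uses the quadratic potential of regret matching (Hart and Mas-Colell, 2000), in the spirit of Even-Dar et al. (2008).

> **Algorithm 1 (Duel and Bet).**
>
> **Input:** a base algorithm and an overhead $R\ge\beta_2+4\beta_3L\ln T$.
>
> Let $J=\lceil\log_2T\rceil+1$ and $w=(2^{-1},2^{-2},\dots,2^{-(J-1)},2^{-(J-1)})$.
>
> **For** epochs $e=0,1,\dots$:
>
> 1. Set $R_e=2^eR$, $h_e=16JR_e$ and $D_1=\dots=D_J=V=0$. Start $J$ fresh copies with input $\theta_e=R_e/\beta_3$.
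> 2. While $\max_jD_j<h_e$ and $V<h_e^2/4$, play the next episode $t$ as follows. Let $\pi_{t,j}$ be the current policy of copy $j$. Independently draw $I,I'\sim w$ and a fair coin.
>    - **Heads (duel).** Execute $\pi_{t,I}$ and send the feedback to copy $I$. At each visited state, draw a shadow action from $\pi_{t,I'}$. Let $Z=0$ if all shadow actions equal the executed ones, and let $Z$ be the total observed loss otherwise. Set $z_{t,j}=Z(\mathbb I\{I'=j\}-\mathbb I\{I=j\})$. Add $z_{t,j}$ to each $D_j$, and add $\sum_jz_{t,j}^2$ to $V$.
>    - **Tails (bet).** Execute $\pi_{t,I}$ with probability $\max\{D_I,0\}/h_e$, and $\pi_{t,I'}$ otherwise. Discard the feedback and set all $z_{t,j}=0$.

**Theorem 5.1.** *Let $\rho=1+\beta_3C^P/R$. On any problem with a corruption-robust base algorithm, Algorithm 1 ensures*
$$\mathrm{Reg}_T=O\Big(\big(R+\beta_3C^P+\sqrt{\rho\beta_1T}\big)\log^2T\Big).$$
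*If the base algorithm is self-bounding, then under (1) it also ensures, with $U=\beta_1/\Delta$,*
$$\mathrm{Reg}_T(\pi^\star)=O\Big(\big(R+\beta_3C^P+\rho U+\sqrt{\rho UC^L}\big)\log^2T\Big).$$

The algorithm knows none of $C^P$, $C^L$ and $\Delta$. Below, $\tilde O$ also hides polynomial factors in $L,\beta_1,\beta_2,\beta_3$. These are polylogarithmic for the problem of Section 4.

By Theorem 4.1, no generic reduction with overhead $R$ can improve the dependence on $\rho$ in $\min\{\sqrt{\rho T},\rho U\}$ beyond logarithmic factors. The hard environments also satisfy (1) with any gap $\Delta'\le1/4$ and $C^L=\Delta'T$, so the term $\sqrt{\rho UC^L}$ is tight for those parameters as well.

At one end of the trade-off, $R\approx\sqrt T$ gives $\tilde O(\sqrt T+C^P)$. At the other, polylogarithmic $R$ multiplies $T$ and $U$ by $1+C^P$. The best uniform factor lies in between.

**Corollary 5.2.** *With $R=\beta_2+\beta_3(T^{1/5}+4L\ln T)$ and a self-bounding base algorithm, Algorithm 1 ensures $\mathrm{Reg}_T\le\tilde O(T^{1/5})\,(\sqrt T+C^P)$ always, and*
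$$\mathrm{Reg}_T(\pi^\star)\le\tilde O(T^{1/5})\,\big(U+\sqrt{UC^L}+C^P\big)$$
*under (1). No generic reduction achieves an exponent smaller than $1/5$.*

The proofs are in Appendix C.

## 6 Conclusions

Jin et al. (2023) showed that knowing the transition corruption is unnecessary at the $\sqrt T$ scale. We showed that this is exactly where the general statement ends. Below that scale, a generic reduction with overhead $R$ must inflate gap-dependent guarantees by $1+C^P/R$, and this inflation suffices. A method that does better must use something beyond the base algorithm's guarantee on the given problem, such as the structure of the MDP class or the ability to solve modified problems. We leave the exact logarithmic factors open.

# Appendix

**Notation.** *Clean regret* is regret with all policies evaluated under the reference $P$ instead of $P_t$. In the easy environments of Section 3 and in Section 4, the total loss of an episode lies in $[0,1]$. There, regret exceeds clean regret by at most $C^P$.

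## A Omitted Details for Section 3

### A.1 Proof of Theorem 3.1(a)

**The algorithm.** We use the test-and-switch design of Bubeck and Slivkins (2012). Let $k=\lceil\theta+\ln T\rceil$. The *favorite* action is $1$ in the first phase, which ends once $y$ has been visited $k$ times. It is $0$ in the second phase. In episode $t$, the first action is uniform with probability $1/\sqrt t$ and is the favorite otherwise. The second action is always uniform.

Over the first $n$ episodes of the current phase, let $K_n$ count the visits to $u$. Let $M_n(a)$ be the sum of (observed loss $-\,1/2$) over the visits to $(u,a)$. Put $b_n=3\sqrt{n\ln T}+\theta$. The algorithm switches permanently to the corruption-robust algorithm of Jin et al., with input $\theta$, as soon as one of the following occurs:

- a loss observed outside $u$ differs from its value under $\ell^0$, which we call an *anomaly*;
- $K_n<n/4-b_n$;
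- $|M_n(a)|>b_n$ for some $a$.

**Concentration.** Consider any environment with $C^P\le\theta$, and fix a phase. Let $p$ be the probability under $P$ that the favorite reaches $u$. Let $\Lambda_n(a)$ be the sum of $\ell_t(u,a)-1/2$ over the first $n$ episodes of the phase.

The conditional probabilities $p_t$ of visiting $u$ in these episodes satisfy $\sum_t|p_t-p|\le\sqrt n+\theta/2$. The increments of $K_n$ and $M_n(a)$ have conditional means $p_t$ and $\frac{p_t}2(\ell_t(u,a)-\frac12)$, and they lie in intervals of length one. By Azuma–Hoeffding, each statistic deviates from its sum of conditional means by more than $\sqrt{2n\ln T}$ with probability at most $2T^{-4}$. A union bound shows that, with probability at least $1-1/T$, for both phases and all $n,a$,
$$|K_n-pn|\le b_n-\sqrt n,\qquad\big|M_n(a)-\tfrac p2\Lambda_n(a)\big|\le b_n-\sqrt n. \tag{5}$$

**Easy environments.** Here there are no anomalies, $p\ge1/4$, and $|\Lambda_n(a)|=n|x|\le\sqrt n$. So no switch occurs under (5). The clean regret is $|x|/2$ times the expected number of wrong first actions. The uniform choices contribute at most $1/2$, and so does the failure of (5).

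If $x\ge0$, the conditional probabilities of visiting $y$ sum to at most $\theta/2$. By Lemma D.1, the second phase is reached with probability at most $e^{\theta-k}\le1/T$, which contributes at most $1/2$.

If $x<0$, let $n_1$ be the length of the first phase. Episode $t$ visits $y$ with conditional probability at least $|x|-C_t^P/2$, so $|x|\,\mathbb E[n_1]\le k+\theta/2$. The first phase therefore contributes at most $k/2+\theta/4$.

Adding $\theta$ to pass from clean regret to regret gives at most $\ln T+2\theta+2$ in both cases.

**Arbitrary environments.** After the switch, the guarantee of Jin et al. applies. It covers noisy losses, since the samples can be drawn in advance. It thus suffices to consider a stopping time $\tau$ that is at most the time of the switch.

Let $\tilde\ell_t$ equal $\ell_t$ at $u$ and $\ell^0$ elsewhere. Let $\alpha_t$ be the probability that the uniform policy sees an anomaly in episode $t$. Any policy $\pi'$ sees one with probability at most $4\alpha_t$, so $|\ell_t(\pi')-\tilde\ell_t(\pi')|\le8\alpha_t$. The learner sees one with conditional probability at least $\alpha_t/\sqrt t$, and does so in at most one episode up to $\tau$. Hence
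$$\mathbb E\sum_{t\le\tau}\alpha_t\le\mathbb E\sum_{t\le\tau}\sqrt t\;\mathbb I\{\text{anomaly in episode }t\}\le\mathbb E\sqrt\tau .$$

It remains to bound the regret under $\tilde\ell_t$. Assume (5), and suppose the tests pass after $m$ episodes of a phase.

- If $m\le16b_m$, then $|\Lambda_m(a)|\le m/2\le8b_m$.
- Otherwise $pm\ge m/4-2b_m\ge m/8$ and $\frac p2|\Lambda_m(a)|\le2b_m$, so $|\Lambda_m(a)|\le32b_m$.

If the phase has $n$ episodes up to $\tau$, the tests passed after $n-1$ of them, so $|\Lambda_n(a)|\le33b_n$. Now
$$\tilde\ell_t(\pi')=\tfrac12+\sum_aq^{P_t,\pi'}(u,a)\big(\ell_t(u,a)-\tfrac12\big).$$
Replacing $P_t$ by $P$ shows that every fixed policy has total loss within $34b_n$ of $n/2$ over these episodes. The learner's total loss is within $\sqrt n$ of that of the fixed policy "favorite, then uniform". So its regret in the phase is at most $69b_n$.

The failure of (5) contributes at most $1$. The regret up to $\tau$ is therefore $O(\sqrt{\mathbb E[\tau]\ln T}+\theta+1)$. ∎

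### A.2 Proof of Theorem 3.1(b)

Let $\epsilon=16R/T$ and $\delta=1/(16\sqrt T)$, so that $\epsilon\le\delta$. Let $N$ count the episodes whose first action is $1$. We compare two experiments.

- In the first, every episode uses $(Q^\epsilon,\ell^{-\epsilon})$. This is an easy environment with $C^P=0$.
- In the second, every episode uses the loss $\ell^\delta$. Each episode is independently *marked* with probability $4\epsilon$. Marked episodes use $Q^{1/4}$ and the others use $Q^0$.In the first experiment, the regret is $\frac\epsilon2\mathbb E[N]\le R$. Thus $\mathbb E[N]\le T/8$ and $\Pr[N>T/2]\le1/4$.

In the second experiment, the transition averaged over the mark is exactly $Q^\epsilon$. The observations therefore differ only through the loss at $u$. By the chain rule and the bound of KL divergence by $\chi^2$ divergence, the KL divergence between the experiments is at most
$$T\,\frac{(\epsilon+\delta)^2}{1/4-\delta^2}\le32T\delta^2=\frac18 .$$
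By Pinsker's inequality, $\Pr[N\le T/2]\ge1/2$ in the second experiment.

The expected number of marks is $64R$, so there are more than $256R$ with probability at most $1/4$. Hence some fixed set of at most $256R\le\sqrt T<T/2$ marks gives $\Pr[N\le T/2]\ge1/4$. This set defines an easy environment with $x=\delta$, reference $Q^0$ and $C^P\le128R$. Action $0$ loses $\delta/2$ in each of its episodes, so the regret is at least $\frac14\cdot\frac T2\cdot\frac\delta2=\sqrt T/256$. ∎

## B Omitted Details for Section 4

### B.1 Proof of Theorem 4.1(a)

Let $k=\lceil\theta\rceil+1$ and $\lambda=\lceil4\ln T\rceil$. If $k>T$, any algorithm has regret at most $T\le\theta+2$. Otherwise, always play $0$ in layer $1$, and choose the first action in up to three stages.

1. *Search.* For $10k\lambda$ episodes, play uniformly from $\{1,\dots,k\}$. If some action reached $g$ at least $\lambda$ times, select it and go to stage 3.
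2. *Wait.* Play $0$ until some $y_a$ has been visited $k\lambda$ times during this stage, and then select $a$.
3. *Commit.* Play the selected action from then on.

Call an index $a\ge1$ *wrong* unless the reference is $P^{a,\delta}$ for some $\delta$. Lemma D.1 bounds three kinds of failure.

- *A wrong action reaches $g$ at least $\lambda$ times in the search.* For each wrong action the mean count is at most $\theta/(2k)\le1/2$, so the probability is at most $e^{1-\lambda}$.
- *The reference is $P^{i,\delta}$ with $i\le k$, and $i$ reaches $g$ fewer than $\lambda$ times in a completed search.* The mean count is at least $5\lambda-1/2\ge4\lambda$, so the probability is at most $e^{-\lambda}$.
- *States $y_a$ with wrong $a$ are visited $k\lambda$ times in total while waiting.* The conditional probabilities sum to at most $k/2$, so the probability is at most $e^{k-k\lambda}\le e^{1-\lambda}$.

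The total failure probability is at most $(T+2)e^{1-\lambda}\le1/T$, so failures contribute at most $1$ to the regret.

Fix $\pi$ and $\tau$. The search contributes at most $10k\lambda$. In the absence of failures, committed episodes have nonpositive clean regret. So do waiting episodes, unless the reference is $P^{i,\delta}$ with $i>k$ and $\pi(s_0)=i$.

In that remaining case, let $n$ count the waiting episodes up to $\tau$. Each has clean regret at most $\delta/2$ and has $d_t(\pi_t,\pi)=1$. Each visits $y_i$ with conditional probability at least $i\delta^2-C_t^P/2$, and there are at most $k\lambda$ such visits. Therefore
$$i\delta^2\,\mathbb E[n]\le k\lambda+\theta/2\le2k\lambda .$$
Since $i>k$, this gives $\delta^2\mathbb E[n]\le2\lambda$, and hence
$$\frac\delta2\,\mathbb E[n]\le\sqrt{\lambda\,\mathbb E[n]}\le\sqrt{\lambda\,\mathbb E\sum_{t\le\tau}d_t(\pi_t,\pi)} .$$
Adding $\theta$ to pass from clean regret to regret proves (3) with $(\beta_1,\beta_2,\beta_3)=(\lambda,21\lambda,11\lambda)$. ∎

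### B.2 Proof of Theorem 4.1(b)

Under $P^0$, every nonzero first action costs $1/4$. Thus $\sum_{a\ge1}\Pr[a\text{ is ever played at }s_0]\le4R$. Some $i\le\lceil8R\rceil\le9R$ is therefore played with probability at most $1/2$. Set
$$\delta=\max\Big\{2\Delta,\sqrt{\frac C{6RT}}\Big\},\qquad n=\Big\lfloor\frac C{18R\delta^2}\Big\rfloor .$$
The hypotheses give $9R\delta^2\le1/4$. Consequently $P^{i,\delta}\in\mathcal P$ and $C/(36R\delta^2)\le n\le T/3$.

Take $P^{i,\delta}$ as the reference. In the first $n$ episodes, move the mass of $y_i$ to $b$, and leave the other episodes uncorrupted. Then $C^P=2ni\delta^2\le C$. By the performance difference lemma, (1) holds with gap $\delta/2\ge\Delta$ and $C^L=0$.

The first $n$ transition functions coincide with $P^0$ except at $(s_0,i)$. So with probability at least $1/2$, the algorithm does not play $i$ at $s_0$ in these episodes. Every other first action costs at least $\delta/2$, and $\pi^\star$ is optimal in every episode. Hence
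$$\mathrm{Reg}_T(\pi^\star)\ge\frac{n\delta}4\ge\frac C{144R\delta}\ge\frac1{288}\min\Big\{\frac C{R\Delta},\sqrt{\frac{TC}R}\Big\}. \qquad∎$$

### B.3 Proof of Corollary 4.2

For (i), let $R$ be one plus the regret under $P^0$. We may assume $R\le T/9$. Theorem 4.1(b) with $C=\sqrt T$ and sufficiently small $\Delta$ gives $T^{3/4}/(288\sqrt R)\le2\kappa\sqrt T$. Thus $R\ge\sqrt T/(576\kappa)^2$.

For (ii), take $R=4\kappa$, $C=2400\kappa^2$ and $\Delta=1/C$. If $C>T/6$, the claim is immediate. Otherwise Theorem 4.1(b) applies and gives
$$\frac1{288}\min\Big\{\sqrt{\frac{TC}{4\kappa}},\ \frac{C^2}{4\kappa}\Big\}\le2\kappa C .$$
Since $C^2/(1152\kappa)>2\kappa C$, the first term must attain the minimum. Hence $T=O(\kappa^3C)=O(\kappa^5)$. ∎

## C Omitted Details for Section 5

Fix a deterministic comparator $\pi$ and write $C=C^P$. Let
$$r_{t,j}=\ell_t(\pi_{t,j})-\ell_t(\pi),\qquad d_{t,j}=d_t(\pi_{t,j},\pi).$$
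If the base algorithm is only corruption-robust, set $d_{t,j}=1$ instead. Let $\bar r_t$ and $\bar d_t$ be the $w$-averages of these quantities. The expectation $\mathbb E_t$ conditions on the past and on all the $\pi_{t,j}$.

For epoch $e$, let $p_e$ be the probability that it is nonempty, and let $\mathrm{Reg}^{(e)}$ be the expected regret incurred in it. Define
$$X_{e,j}=\mathbb E\sum_{t\in\text{epoch }e}w_jr_{t,j},\qquad N_{e,j}=\mathbb E\sum_{t\in\text{epoch }e}w_jd_{t,j},$$
and put $X_e=\sum_jX_{e,j}$ and $N_e=\sum_jN_{e,j}$.

An epoch can reach one of its thresholds only if $h_e\le3LT$. Since $h_e\ge64L\cdot2^e$, only epochs with $e<J$ can be nonempty.

### C.1 Duels

**Lemma C.1.** *We have $\mathbb E_t[z_{t,j}]=\frac12w_j(\bar r_t-r_{t,j})$ and $\mathbb E_t\sum_jz_{t,j}^2\le2L^2\bar d_t$.*

*Proof.* Condition on a duel with $(I,I')=(i,j)$. The probability that a given trajectory occurs and all shadow actions agree with it is
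$$\prod_{k<L}P_t(s_{k+1}|s_k,a_k)\,\pi_{t,i}(a_k|s_k)\,\pi_{t,j}(a_k|s_k).$$
This is symmetric in $i$ and $j$. So the conditional mean of $Z$ is $\ell_t(\pi_{t,i})-m_{ij}$ for some $m_{ij}=m_{ji}$. The terms $m_{ij}$ cancel in $\mathbb E_t[z_{t,j}]$, which proves the first claim.

For the second claim, draw a trajectory of $\pi$ in $P_t$ and let $\xi_j=\prod_k\pi_{t,j}(\pi(s_k)|s_k)$. Then $\mathbb E[\xi_j]=1-d_t(\pi_{t,j},\pi)$. Summing the display over the trajectories that follow $\pi$ shows that all shadow actions agree with probability at least
$$\mathbb E[\xi_i\xi_j]\ge\mathbb E[\xi_i+\xi_j-1]\ge1-d_{t,i}-d_{t,j}.$$
When they do not agree, $\sum_jz_{t,j}^2\le2L^2$. Averaging over $I$, $I'$ and the coin finishes the proof. ∎

### C.2 Bets

**Lemma C.2.** *Every epoch satisfies $\mathrm{Reg}^{(e)}\le X_e-\frac12h_ep_{e+1}+\frac32\min\{h_e,\sqrt{2\beta_1N_e}\}$.*

*Proof.* Write $h=h_e$, and let $a_{t,j}=\max\{D_j,0\}/h$ before episode $t$. A bet has conditional regret $\bar r_t-\sum_ja_{t,j}w_j(\bar r_t-r_{t,j})$, and a duel has conditional regret $\bar r_t$. By Lemma C.1,
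$$\mathrm{Reg}^{(e)}=X_e-\mathbb E[G],\qquad G=\sum_{t\in\text{epoch }e}\sum_ja_{t,j}z_{t,j}.$$

The function $\Phi(x)=\max\{x,0\}^2/(2h)$ satisfies $\Phi(x+z)\le\Phi(x)+\Phi'(x)z+z^2/(2h)$. Summing gives $G\ge\sum_j\Phi(D_j)-V/(2h)$ for the final values of $D_j$ and $V$. Moreover $V\le h^2/4+2L^2\le h^2$, so $V/(2h)\le\sqrt V/2$.

If epoch $e+1$ is nonempty, then either some $\Phi(D_j)\ge h/2$ or $\sqrt V\ge h/2$. In all cases,
$$G\ge\tfrac h2\,\mathbb I\{\text{epoch }e+1\text{ is nonempty}\}-\tfrac32\sqrt V .$$
Finally, $\sqrt V\le h$, and Lemma C.1 gives $\mathbb E[V]\le2L^2N_e\le2\beta_1N_e$. ∎

### C.3 Copies with Little Corruption

**Lemma C.3.** *If $C\le\theta_e$ or $w_jC\le\theta_e/2$, then $X_{e,j}\le\sqrt{2\beta_1N_{e,j}}+4R_ep_e$.*

*Proof.* Condition on the history at the start of the epoch. Draw the coins and indices of all remaining episodes in advance. Let $\mathcal T_j$ be the set of episodes that would be sent to copy $j$ if the epoch never ended. Each remaining episode belongs to $\mathcal T_j$ independently with probability $w_j/2$.

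If $C\le\theta_e$, the corruption in $\mathcal T_j$ is at most $\theta_e$. If $w_jC\le\theta_e/2$, its mean is at most $\theta_e/4$ and its terms lie in $[0,2L]$. By Lemma D.1, it then exceeds $\theta_e$ with probability at most $e^{-\theta_e/(4L)}\le1/T$. That event contributes at most $L$ to the copy's expected regret.

Next, realize all random draws as functions of independent seeds. Fix every seed except those of copy $j$ and of the feedback in $\mathcal T_j$. Copy $j$ now faces a fixed environment, and the number of episodes it receives is a stopping time in the sense of Definition 2.1. We may thus apply (3) and average with Jensen's inequality.

In each episode of the epoch, copy $j$ receives feedback with conditional probability $w_j/2$. Its expected regret and deviation count on these episodes are therefore $X_{e,j}/2$ and $N_{e,j}/2$. This gives
$$X_{e,j}/2\le\sqrt{\beta_1N_{e,j}/2}+(\beta_2+\beta_3\theta_e+L)\,p_e .$$
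The claim follows from $\beta_2+L\le R_e=\beta_3\theta_e$. ∎

### C.4 Proof of Theorem 5.1

Let $e_0$ be the first epoch index with $\theta_{e_0}\ge C$. Then $R_{e_0}\le R+2\beta_3C$.

**Late epochs ($e\ge e_0$).** Lemma C.3 applies to every copy, so $X_e\le\sqrt{2J\beta_1N_e}+4JR_ep_e$. Since $h_e/2=4JR_{e+1}$, Lemma C.2 gives
$$\mathrm{Reg}^{(e)}\le4\sqrt{J\beta_1N_e}+4J\,(R_ep_e-R_{e+1}p_{e+1}).$$
Let $W=\sum_{e\ge e_0}\mathrm{Reg}^{(e)}$ and $N=\sum_{e\ge e_0}N_e\le T$. Telescoping and Cauchy–Schwarz yield
$$W\le4J\sqrt{\beta_1N}+4JR_{e_0}. \tag{6}$$

**Early epochs ($e<e_0$).** Since $\theta_e\ge4L$ and $C\le2LT$, the ratio $\theta_e/(2C)$ lies in $[1/T,1/2)$. So some $j$ satisfies $\theta_e/(4C)<w_j\le\theta_e/(2C)$. Put $\rho_e=1/w_j$ and $n_e=\rho_eN_{e,j}\le T$. Then
$$\rho_e\le4\rho\,2^{-e},\qquad\rho_eR_e\le4\beta_3C .$$
Lemma C.3 gives
$$\rho_eX_{e,j}\le\sqrt{2\rho_e\beta_1n_e}+16\beta_3C. \tag{7}$$

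By Lemma C.1, the final value of $D_j$ has mean $\frac12(w_jX_e-X_{e,j})$. This value is at most $h_e+L\le2h_e$. Hence $X_e\le\rho_eX_{e,j}+4\rho_eh_e$. Combining this with (7) and Lemma C.2,
$$\mathrm{Reg}^{(e)}\le\sqrt{2\rho_e\beta_1n_e}+O(J\beta_3C). \tag{8}$$

Sum (8) over the at most $J$ early epochs that can be nonempty, add (6), and use $N,n_e\le T$. This proves the first bound.

**Gap-dependent bound.** Now let $\pi=\pi^\star$ and let the base algorithm be self-bounding. Because of the duels, the learner deviates from $\pi^\star$ with conditional probability at least $\bar d_t/2$. So (2) gives $W\ge\Delta N/2-C^L-2LC$. Together with (6) and Lemma D.2,
$$W=O\big(J^2U+J\sqrt{UC^L}+JR+J\beta_3C\big).$$

For an early epoch, apply (2) to the policies of the chosen copy $j$. This gives $\rho_eX_{e,j}\ge\Delta n_e-C^L-2LC$. Together with (7) and Lemma D.2,
$$\sqrt{2\rho_e\beta_1n_e}=O\big(\rho_eU+\sqrt{\rho_eUC^L}+\beta_3C\big).$$
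Substitute this into (8) and sum, using $\rho_e\le4\rho\,2^{-e}$. This proves the second bound. ∎

### C.5 Proof of Corollary 5.2

Here $\rho\le1+C/T^{1/5}$, and $R=\tilde O(T^{1/5})$ is absorbed because $U\ge1$.

If $C\le T^{2/5}$, then $\rho\le2T^{1/5}$, and both claims follow from Theorem 5.1. If $C>T^{2/5}$, then
$$\sqrt{\rho T}\le\sqrt{2C}\,T^{2/5}\le\sqrt2\,T^{1/5}C,$$
and both claims follow from the theorem's first bound. Optimality follows from Theorem 4.1(a) and Corollary 4.2(ii). ∎

## D Supplementary Lemmas

**Lemma D.1.** *Let $Y$ be a sum of adapted $[0,1]$-valued random variables. If their conditional means sum to at most $\mu$ almost surely, then $\Pr[Y\ge x]\le e^{2\mu-x}$. If they sum to at least $\mu$, then $\Pr[Y\le x]\le e^{x-\mu/2}$.*

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Iterated conditioning gives $\mathbb E[e^Y]\le e^{2\mu}$ in the first case and $\mathbb E[e^{-Y}]\le e^{-\mu/2}$ in the second. Apply Markov's inequality. ∎

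**Lemma D.2.** *If $a,b,c,n\ge0$ and $\Delta n\le\sqrt{an}+b+c$, then $\sqrt{an}\le2a/\Delta+\sqrt{ac/\Delta}+b$.*

*Proof.* With $x=\sqrt{an}$, the hypothesis gives $x^2\le(a/\Delta)(x+b+c)$. Hence $x\le a/\Delta+\sqrt{ab/\Delta}+\sqrt{ac/\Delta}$. Now use $\sqrt{ab/\Delta}\le a/\Delta+b$. ∎

**Lemma D.3.** *If $P_t=P$ in more than half of the episodes, then $P$ is the unique reference minimizing $C^P$ among all transition functions.*

*Proof.* The per-episode corruption is a metric $\mathsf d(P_t,P)$. Suppose that $n<T/2$ episodes have $P_t\ne P$. For any $P'$, the triangle inequality gives
$$\sum_t\mathsf d(P_t,P')\ge\sum_t\mathsf d(P_t,P)+(T-2n)\,\mathsf d(P,P'). \qquad∎$$
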